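\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Le}{\leqslant}
\newcommand{\Ge}{\geqslant}
\numberwithin{equation}{section}
\title{A Short Proof of the Long-Time Error Estimate\\ for the Time-Discrete Random Batch Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ye and Zhou proved that the time-discrete random batch method samples the invariant distribution of a weakly interacting particle system with error $O(\sqrt\tau+e^{-\lambda t})$, where $\tau$ is the time step, uniformly in the number of particles. We give a short, self-contained proof. Once a moving average of the batch noise is subtracted, the numerical solution satisfies the exact equation up to a drift error of size $O(\sqrt\tau)$, and a single reflection coupling finishes the argument. No finite-time error estimate is used. The proof needs only second moments and a bounded Lipschitz interaction, and it also covers the mean-field limit.
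\end{abstract}

\section{Introduction}
Interacting particle systems (IPS) are often simulated in order to sample their equilibrium. We consider $N\Ge2$ particles $X_t=\{X_t^i\}_{i=1}^N$ in $\R^d$ obeying
\begin{equation}
\dd X_t=B(X_t)\dd t+\sigma\dd W_t,\qquad
B^i(x)=b(x^i)+\gamma^i(x),\qquad
\gamma^i(x)=\frac1{N-1}\sum_{j\neq i}K(x^i-x^j),
\label{IPS}
\end{equation}
with drift force $b$, interaction force $K$, a constant $\sigma>0$ and a Wiener process $W$ in $\R^{Nd}$. As $N\to\infty$, each particle approaches the McKean--Vlasov process (MVP) in $\R^d$,
\begin{equation}
\dd\bar X_t=\big(b+K*\Law(\bar X_t)\big)(\bar X_t)\,\dd t+\sigma\dd W_t^1.
\label{MVP}
\end{equation}

Evaluating $\gamma$ costs $O(N^2)$ operations, and the random batch method of Jin, Li and Liu \cite{rbm} lowers this to $O(Np)$. Fix a divisor $p\Ge2$ of $N$ and a time step $\tau$, and put $t_n=n\tau$. Let $\D_0,\D_1,\dots$ be uniformly random divisions of $\{1,\dots,N\}$ into batches of size $p$, and let $\mathcal C_n(i)$ be the batch of $i$ in $\D_n$. The discrete random batch system (discrete RB--IPS) is
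\begin{equation}
\begin{aligned}
\tilde Y_{n+1}^i&=\tilde Y_n^i+\big(b(\tilde Y_n^i)+\gamma_n^i(\tilde Y_n)\big)\tau+\sigma(W^i_{t_{n+1}}-W^i_{t_n}),\\
\gamma_n^i(x)&=\frac1{p-1}\sum_{j\in\mathcal C_n(i),\,j\neq i}K(x^i-x^j),
\end{aligned}
\label{RB}
\end{equation}
where $\tilde Y_0,W,\D_0,\D_1,\dots$ are independent. The choice $p=N$ gives the Euler--Maruyama scheme for \eqref{IPS}, called the discrete IPS, so this scheme needs no separate treatment. Errors are measured in the normalized Wasserstein-1 distance
\[
\W_1(\mu,\nu)=\inf_{U\sim\mu,\,U'\sim\nu}\E\|U-U'\|,\qquad \|x\|=\frac1N\sum_{i=1}^N|x^i|,
\]
which is a complete metric on the space $\PP_1$ of distributions with finite first moment.

The main theorem of Ye and Zhou \cite[Theorem 3.6]{YZ} bounds the distance from $\Law(\tilde Y_n)$ to the invariant distribution $\pi$ of \eqref{IPS}, when $b$ is contractive at long range and $K$ is weak. Our purpose is to prove this theorem more simply, with the same thresholds on $K$ and $\tau$. The results are as follows, with $C$ and $\beta>0$ independent of $N,\tau,p$ and $n$.
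\begin{enumerate}
\item \textbf{(Theorem \ref{thm:main}) Long-time sampling error for the IPS.}
\[
\W_1(\Law(\tilde Y_n),\pi)\Le C\sqrt\tau+Ce^{-\beta n\tau}.
\]
\item \textbf{(Theorem \ref{thm:MVP}) Long-time sampling error for the MVP.} With $\bar\pi$ the invariant distribution of \eqref{MVP},
\[
\W_1(\Law(\tilde Y_n),\bar\pi^{\otimes N})\Le C\sqrt\tau+Ce^{-\beta n\tau}+N^{-1/2}.
\]
\end{enumerate}
The proofs use only standard stochastic calculus and the Banach fixed point theorem. In particular, the ergodicity of \eqref{IPS} is proved along the way.

Section 2 reviews earlier work and shows that the IPS is stable under small drift errors. Section 3 turns the discrete RB--IPS into an IPS with such an error and deduces the main theorem. Section 4 treats the MVP.

\section{Drift perturbation for long-time error analysis}
\subsection{A review of earlier approaches}
The proof in \cite{YZ} passes through a continuous-time random batch dynamics. It compares this dynamics with \eqref{IPS} by quoting the strong error theorem of \cite{JLL}, which brings in $\nabla^2K$ and fourth moments, and it compares it with \eqref{RB} by a second strong error analysis. The resulting finite-time bound is restarted on successive time windows, using uniform fourth moments. The errors are then summed with the help of Eberle's contraction theorem \cite{Eberle,JLYZ} and a moment bound for $\pi$ from \cite{JLYZ}. General versions of this strategy are given in \cite{SS,LWY}.

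A more direct strategy is to couple the approximate and the exact dynamics by reflection. Durmus, Eberle, Guillin and Zimmer \cite{DEGZ} did so for propagation of chaos, and Bao and Hao \cite[Theorem 1.3]{BH} for Euler-type schemes. The error is then controlled by the expected absolute difference of the two drifts. For random batches this difference does not tend to zero with $\tau$: the batch error is small only after averaging in time.

We remove this obstacle by subtracting the time-averaged noise from the iterates. The device is borrowed from stochastic approximation. It appears in Tsitsiklis \cite{Tsitsiklis}, and Bravo and Cominetti \cite{BC} use it to turn a stochastic fixed-point iteration into an inexact one. Our contribution is the observation that it makes the direct strategy work for random batches. The intermediate dynamics, both strong error estimates and the iteration over time windows all become unnecessary.

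Higher accuracy in $\tau$ has been obtained under different hypotheses, by relative entropy for the random batch method \cite{HJL} and by Gaussian convolution inequalities for strongly convex stochastic gradient Langevin dynamics \cite{PW}. We do not try to improve the order here.

\subsection{Main lemma for the perturbed IPS}
The assumptions are those of \cite{YZ}, without the bound on $\nabla^2K$.
\begin{assumption}\label{A1}
The force $b$ is $L_0$-Lipschitz with $|b(x)|\Le L_0(1+|x|)$, and the force $K$ is $L_1$-Lipschitz with $|K(x)|\Le L_1$.
\end{assumption}
\begin{assumption}\label{A2}
There is a continuous function $\kappa$ on $(0,\infty)$, bounded below and satisfying $\liminf_{r\to\infty}\kappa(r)>0$, such that
\begin{equation}
(x-y)\cdot(b(x)-b(y))\Le-\frac{\sigma^2}2\kappa(|x-y|)\,|x-y|^2,\qquad x\neq y.
\label{kappa}
\end{equation}
\end{assumption}
The thresholds of \cite{YZ} are expressed through positive constants $c_0,\vp_0,\alpha,\theta$ such that some concave increasing function $f\in C^2[0,\infty)$ satisfies
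\begin{equation}
\frac{\vp_0}4r\Le f(r)\Le r,\qquad f''(r)-\frac14r\kappa(r)f'(r)\Le-\frac{c_0}2f(r),\qquad r>0,
\label{f}
\end{equation}
and such that
\begin{equation}
x\cdot b(x)\Le\theta-\alpha|x|^2,\qquad x\in\R^d.
\label{diss}
\end{equation}
We fix \emph{any} such choice, for instance that of \cite{YZ}. An explicit one, depending only on $\kappa,L_0,\sigma$, is given in the Appendix. Note that $f(0)=0$ and $0\Le f'\Le1$. Put $\beta=c_0\sigma^2/2$.
\begin{assumption}\label{A3}
$L_1<c_0\vp_0\sigma^2/16$, that is, $8L_1/\vp_0<\beta$.
\end{assumption}
Averaging the inequality
\begin{equation}
|\gamma^i(x)-\gamma^i(y)|\Le L_1|x^i-y^i|+\frac{L_1}{N-1}\sum_{j\neq i}|x^j-y^j|
\label{Lip}
\end{equation}
over $i$, we see that Assumption \ref{A3} implies
\begin{equation}
\|\gamma(x)-\gamma(y)\|\Le2L_1\|x-y\|\Le\beta\rho(x,y),\qquad
\rho(x,y):=\frac1N\sum_{i=1}^Nf(|x^i-y^i|).
\label{weak}
\end{equation}

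Let $P_t$ be the transition semigroup of \eqref{IPS}. The next lemma is Eberle's contraction estimate \cite{Eberle} with a forcing term, in the spirit of \cite{DEGZ,BH}. Those papers regularize the reflection coupling of Lindvall and Rogers \cite{LR} with cutoff functions. We reflect in one extra dimension instead.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{A1}--\ref{A3} hold. On a filtered probability space with a Wiener process $W$, suppose that
\begin{equation}
\dd Z_t=\big(B(Z_t)+\ep_t\big)\dd t+\sigma\dd W_t,
\label{pert}
\end{equation}
where $Z$ is adapted, $\E\|Z_0\|<\infty$, and $\ep$ is progressively measurable with $\E\|\ep_t\|\Le\eta$ for all $t$. Then, for all $\mu\in\PP_1(\R^{Nd})$ and $t\Ge0$,
\begin{equation}
\W_1(\Law(Z_t),\mu P_t)\Le\frac4{\vp_0}\Big(e^{-\beta t}\,\W_1(\Law(Z_0),\mu)+\frac\eta\beta\Big).
\label{stab}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The coupling.} Enlarge the space by independent randomness, so that at time $0$ it carries $X_0\sim\mu$ optimally coupled with $Z_0$, and so that $W^i=\Pi V^i$ for independent Wiener processes $V^i$ in $\R^{d+1}$. Here $\Pi$ deletes the last coordinate. Fix $\delta>0$ and solve
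\[
\dd X_t^i=B^i(X_t)\dd t+\sigma\Pi\big(I-2u_t^i(u_t^i)^{\mathsf T}\big)\dd V_t^i,\qquad
u_t^i=\frac{(Z_t^i-X_t^i,\ \delta)}{\sqrt{|Z_t^i-X_t^i|^2+\delta^2}}.
\]
The coefficients are Lipschitz in $X_t$, uniformly in $Z_t$, so there is a unique solution. The matrices $I-2u^i_t(u^i_t)^{\mathsf T}$ are orthogonal. By L\'evy's characterization, $X$ therefore solves \eqref{IPS} for another Wiener process, and $X_t\sim\mu P_t$.

\emph{One particle.} Fix $i$ and write $z=Z^i-X^i$, $r=|z|$ and $\hat z=z/r$, with $\hat z=0$ if $r=0$. In terms of the scalar Wiener process $w=\int u^i\cdot\dd V^i$,
\[
\dd z=v\,\dd t+hz\,\dd w,\qquad v=B^i(Z)-B^i(X)+\ep^i,\qquad h=\frac{2\sigma}{\sqrt{r^2+\delta^2}}.
\]
Let $G>0$ solve $\dd G=hG\,\dd w$ with $G_0=1$. Then $\dd(z/G)=(v/G)\dd t$, so $r/G$ is absolutely continuous with derivative $\hat z\cdot v/G$ almost everywhere. (At a zero, a nonnegative function has derivative $0$ whenever it has one.) Multiplying by $G$ gives $\dd r=\hat z\cdot v\,\dd t+hr\,\dd w$, and by It\^o's formula
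\begin{equation}
\dd f(r)=\big(f'(r)\,\hat z\cdot v+2\sigma^2\chi f''(r)\big)\dd t+f'(r)hr\,\dd w,\qquad \chi=\frac{r^2}{r^2+\delta^2}.
\label{Ito}
\end{equation}
The last term is a martingale because $|f'(r)hr|\Le2\sigma$. The contribution of $b$ to the drift is $D=f'(r)\,\hat z\cdot(b(Z^i)-b(X^i))\Le L_0r$. For $r>0$, \eqref{kappa} and \eqref{f} give $D+2\sigma^2f''(r)\Le-2\beta f(r)$. Since $(1-\chi)r\Le\delta$, we get, for all $r\Ge0$,
\begin{equation}
D+2\sigma^2\chi f''(r)\Le-2\beta\chi f(r)+(1-\chi)L_0r\Le-2\beta f(r)+(2\beta+L_0)\delta.
\label{one}
\end{equation}

\emph{All particles.} Average \eqref{Ito} over $i$, using \eqref{one} for $b$ and \eqref{weak} for $\gamma$. Then $\rho_t=\rho(Z_t,X_t)$ satisfies
\[
\dd\rho_t\Le\big(-\beta\rho_t+\|\ep_t\|+(2\beta+L_0)\delta\big)\dd t+\dd(\text{martingale}).
\]
Multiplying by $e^{\beta t}$, integrating and taking expectations gives
\[
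\E\rho_t\Le e^{-\beta t}\,\E\rho_0+\frac{\eta+(2\beta+L_0)\delta}\beta.
\]
By \eqref{f}, $\E\rho_0\Le\W_1(\Law(Z_0),\mu)$ and $\E\rho_t\Ge\frac{\vp_0}4\W_1(\Law(Z_t),\mu P_t)$. Let $\delta\to0$.
\end{proof}

\begin{corollary}\label{cor:pi}
Under Assumptions \ref{A1}--\ref{A3}, the IPS has exactly one invariant distribution $\pi$ in $\PP_1(\R^{Nd})$.
\end{corollary}
\begin{proof}
Since $B$ is Lipschitz, $P_t$ preserves $\PP_1$. By \eqref{stab} with $\ep=0$, the map $P_T$ is a strict contraction for large $T$, so it has a unique fixed point $\pi$. Each $\pi P_t$ is also fixed by $P_T$, hence equals $\pi$.
\end{proof}

\section{Sampling error of discrete RB--IPS for IPS}
For a random vector $U$ in $\R^{Nd}$, write $\|U\|_*=\max_i(\E|U^i|^2)^{1/2}$. Then $\E\|U\|\Le\|U\|_*$, and \eqref{Lip} gives
\begin{equation}
\|B(U)-B(U')\|_*\Le L\|U-U'\|_*,\qquad L:=L_0+2L_1.
\label{LipB}
\end{equation}

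\subsection{Removal of the batch noise}
Define the batch noise, its moving average, and the interpolated scheme by
\begin{gather*}
\xi_n=\gamma_n(\tilde Y_n)-\gamma(\tilde Y_n),\qquad
S_t=\int_0^te^{s-t}\,\xi_{\lfloor s/\tau\rfloor}\,\dd s,\\
Y_t=\tilde Y_n+\big(B(\tilde Y_n)+\xi_n\big)(t-t_n)+\sigma(W_t-W_{t_n}),\qquad t\in[t_n,t_{n+1}].
\end{gather*}
We use the filtration generated by $W$, with $\tilde Y_0$ and all the divisions known at time $0$. By independence, $W$ is a Wiener process for this filtration.

\begin{lemma}\label{lem:noise}
Under Assumption \ref{A1}, the process $Z=Y-S$ starts at $\tilde Y_0$ and solves \eqref{pert}, where for $t\in[t_n,t_{n+1})$
\[
\|Z_t-\tilde Y_n\|_*\Le\Delta_n,\qquad\|\ep_t\|_*\Le(L+1)\Delta_n,
\]
with $\Delta_n=(L_1+\sigma\sqrt d)\sqrt\tau+(L_0+L_1+L_0\|\tilde Y_n\|_*)\tau$.
\end{lemma}
\begin{proof}
On $[t_n,t_{n+1})$ we have $\dd S_t=(\xi_n-S_t)\dd t$. Thus $\xi_n$ cancels in $\dd Z_t$, and \eqref{pert} holds with
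\begin{equation}
\ep_t=B(\tilde Y_n)-B(Z_t)+S_t.
\label{eps}
\end{equation}
Each $j\neq i$ belongs to $\mathcal C_k(i)$ with probability $(p-1)/(N-1)$. Hence, given $\tilde Y_0,W,\D_0,\dots,\D_{k-1}$, the vector $\gamma_k^i(\tilde Y_k)$ has mean $\gamma^i(\tilde Y_k)$, and it is bounded by $L_1$. It follows that $\xi_0^i,\xi_1^i,\dots$ are orthogonal in $L^2$, with $\E|\xi_k^i|^2\Le L_1^2$. Now $S_t=\sum_ka_k\xi_k$ with deterministic weights $0\Le a_k\Le\tau$ of sum at most $1$, so
\begin{equation}
\E|S_t^i|^2=\sum_ka_k^2\,\E|\xi_k^i|^2\Le L_1^2\tau.
\label{S}
\end{equation}
By the definition of $Y_t$, we also have $\|Y_t-\tilde Y_n\|_*\Le(L_0+L_0\|\tilde Y_n\|_*+L_1)\tau+\sigma\sqrt{d\tau}$. Together with \eqref{S} this is the first bound. The second follows from \eqref{eps}, \eqref{LipB} and \eqref{S}.
\end{proof}

\subsection{Uniform-in-time second moments}
From now on, $C$ denotes constants depending only on $d,\sigma,L_0$, on $c_0,\vp_0,\alpha,\theta$, and on the number $M_2$ in the conditions
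\begin{equation}
\max_{1\Le i\Le N}\E|\tilde Y_0^i|^2\Le M_2,\qquad\tau<\min\Big\{\frac\alpha{2L_0^2},\frac1{2\alpha}\Big\}.
\label{cond}
\end{equation}
\begin{lemma}\label{lem:moment}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{cond}, $\sup_n\|\tilde Y_n\|_*\Le C$.
\end{lemma}
\begin{proof}
By \eqref{diss} and $2L_0^2\tau\Le\alpha$,
\[
|x+\tau b(x)|^2\Le|x|^2+2\tau(\theta-\alpha|x|^2)+2L_0^2\tau^2(1+|x|^2)\Le(1-\alpha\tau)|x|^2+(2\theta+\alpha)\tau.
\]
The Wiener increment in \eqref{RB} is centered and independent of the other terms, and $|\gamma_n^i|\Le L_1$. So Young's inequality gives
\begin{align*}
\E|\tilde Y_{n+1}^i|^2
&\Le\Big(1+\frac{\alpha\tau}2\Big)\E|\tilde Y_n^i+\tau b(\tilde Y_n^i)|^2+\Big(1+\frac2{\alpha\tau}\Big)L_1^2\tau^2+d\sigma^2\tau\\
&\Le\Big(1-\frac{\alpha\tau}2\Big)\E|\tilde Y_n^i|^2+C\tau.
\end{align*}
By induction, $\E|\tilde Y_n^i|^2\Le\max\{M_2,2C/\alpha\}$.
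\end{proof}

\subsection{Long-time error in the Wasserstein-1 distance}
\begin{theorem}\label{thm:main}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{cond}, the discrete RB--IPS \eqref{RB}, and in particular the discrete IPS, satisfies
\[
\W_1(\Law(\tilde Y_n),\pi)\Le C\sqrt\tau+Ce^{-\beta n\tau},\qquad n\Ge0.
\]
Neither $C$ nor $\beta=c_0\sigma^2/2$ depends on $N$, $\tau$ or $p$.
\end{theorem}
\begin{proof}
Let $\nu=\Law(\tilde Y_0)$. Lemma \ref{lem:moment} gives $\Delta_n\Le C\sqrt\tau$ for all $n$. Lemma \ref{lem:main} therefore applies to the process $Z$ of Lemma \ref{lem:noise}, with $\eta=C\sqrt\tau$ and $\mu=\pi$:
\begin{equation}
\W_1(\Law(\tilde Y_n),\pi)\Le\Delta_n+\W_1(\Law(Z_{t_n}),\pi)\Le C\sqrt\tau+\frac4{\vp_0}e^{-\beta n\tau}\,\W_1(\nu,\pi).
\label{final}
\end{equation}
It remains to bound the finite number $\W_1(\nu,\pi)$ independently of $N$. For every $n$,
\[
\W_1(\nu,\pi)\Le\E\|\tilde Y_0-\tilde Y_n\|+\W_1(\Law(\tilde Y_n),\pi).
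\]
Letting $n\to\infty$ and using Lemma \ref{lem:moment}, \eqref{final} and $\tau<1/(2\alpha)$, we obtain $\W_1(\nu,\pi)\Le C$.
\end{proof}

\begin{remark}
Two comments relate this statement to the original one.
\begin{enumerate}
\item Theorem \ref{thm:main} contains both parts of \cite[Theorem 3.6]{YZ}. The fourth moment bound $M_4$ assumed there gives \eqref{cond} with $M_2=\sqrt{M_4}$. The constants $c_0,\vp_0,\alpha,\theta$ are determined there by $\kappa,L_0,\sigma$, and $d$ is fixed, so $C=C(\kappa,L_0,M_4,\sigma)$.
\item The exponent $\beta$ is the contraction rate that \cite{YZ} uses for the exact dynamics. The iteration over time windows produces a smaller exponent $\lambda$.
\end{enumerate}
\end{remark}

The finite-time estimate \cite[Theorem 3.3]{YZ} played no role above, but it too follows from Lemma \ref{lem:noise}, as shown in the Appendix.
\begin{corollary}\label{cor:strong}
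Let Assumption \ref{A1} hold and $\|\tilde Y_0\|_*^2\Le M_2$. If $X$ solves \eqref{IPS} with the same $W$ as \eqref{RB} and with $X_0=\tilde Y_0$, then $\|X_{t_n}-\tilde Y_n\|_*\Le C_T\sqrt\tau$ for $t_n\Le T$, where $C_T$ depends only on $d,\sigma,L_0,L_1,M_2,T$.
\end{corollary}

\section{Sampling error of discrete RB--IPS for MVP}
Equation \eqref{MVP} has Lipschitz coefficients, so it is well posed and its laws define a nonlinear semigroup $\bar P_t$ on $\PP_1(\R^d)$. As in \cite{Sznitman,DEGZ}, we compare the IPS with independent copies of the MVP. These copies are another instance of \eqref{pert}, which gives \cite[Theorem 4.3]{YZ}.

\begin{theorem}\label{thm:MVP}
Under Assumptions \ref{A1}--\ref{A3}, the MVP has exactly one invariant distribution $\bar\pi$ in $\PP_1(\R^d)$, and $\W_1(\bar\pi^{\otimes N},\pi)\Le N^{-1/2}$. If \eqref{cond} also holds, then
\[
\W_1(\Law(\tilde Y_n),\bar\pi^{\otimes N})\Le C\sqrt\tau+Ce^{-\beta n\tau}+N^{-1/2},\qquad n\Ge0.
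\]
\end{theorem}
\begin{proof}
Let $Z^1,\dots,Z^N$ be independent copies of the MVP with initial law $\mu\in\PP_1(\R^d)$. They solve \eqref{pert} with $\ep_t^i=(K*(\mu\bar P_t))(Z_t^i)-\gamma^i(Z_t)$. Given $Z_t^i$, this is an average of $N-1$ independent centered vectors of variance at most $L_1^2$, so we may take $\eta=L_1/\sqrt{N-1}$. Since $4L_1/(\vp_0\beta)<1/2$, Lemma \ref{lem:main} gives
\begin{equation}
\W_1\big((\mu\bar P_t)^{\otimes N},\nu P_t\big)\Le\frac4{\vp_0}e^{-\beta t}\,\W_1(\mu^{\otimes N},\nu)+N^{-1/2},\qquad\nu\in\PP_1(\R^{Nd}).
\label{chaos}
\end{equation}
Apply \eqref{chaos} to $\mu$ and to a second law $\mu'$, both times with $\nu=\mu^{\otimes N}$. Add the two bounds and let $N\to\infty$. The normalized distance is unchanged by taking tensor powers, so
\[
\W_1(\mu\bar P_t,\mu'\bar P_t)\Le\frac4{\vp_0}e^{-\beta t}\,\W_1(\mu,\mu').
\]
The fixed point argument of Corollary \ref{cor:pi} now provides a unique $\bar\pi$. Taking $\mu=\bar\pi$, $\nu=\pi$ and $t\to\infty$ in \eqref{chaos} bounds $\W_1(\bar\pi^{\otimes N},\pi)$, and Theorem \ref{thm:main} gives the last claim.
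\end{proof}

\begin{remark}
The expected $\W_1$ distance from the empirical measure of $\tilde Y_n$ to $\bar\pi$ is at most the bound of Theorem \ref{thm:MVP} plus the corresponding expected distance for $N$ independent samples of $\bar\pi$. This extra term is absent from \cite[Corollary 4.6]{YZ}, but it is needed when $d\Ge3$. For $b(x)=-x$ and $K=0$, the law $\bar\pi$ is Gaussian. For a small $c>0$, any $N$ balls of radius $cN^{-1/d}$ carry at most half of its mass, so every measure on $N$ points is at distance at least $cN^{-1/d}/2$ from it.
\end{remark}

\section{Conclusion}
Up to a shift of size $O(\sqrt\tau)$, the discrete RB--IPS is the exact IPS with a drift error of size $O(\sqrt\tau)$. One coupling estimate then yields the invariant distribution, the long-time sampling error and the mean-field limit. The random batches enter only through the fact that $\gamma_n$ is a bounded, conditionally unbiased estimator of $\gamma$, so the same proof applies to any other such estimator.

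\appendix
\section{Supplementary proofs for Sections 2 and 3}
\begin{proof}[Existence of constants satisfying \eqref{f} and \eqref{diss}]
Choose $a,A,R>0$ with $\kappa\Ge-A$ everywhere and $\kappa\Ge a$ on $[R,\infty)$. We use a profile of a type that is standard in coupling arguments,
\[
f(r)=\frac12\int_0^r\big(e^{-ks}+e^{-kR}\big)\dd s,\qquad k=\frac{(A+a)R}2.
\]
It is concave, and $\frac12e^{-kR}\Le f'\Le1$. For $r\Le R$ we have $f''\Le-\frac k2f'\Le-\frac14(A+a)rf'$. Hence, both for $r\Le R$ and for $r\Ge R$,
\[
f''-\tfrac14r\kappa f'\Le-\tfrac a4rf'\Le-\tfrac a8e^{-kR}f.
\]
This is \eqref{f} with $\vp_0=2e^{-kR}$ and $c_0=\frac a4e^{-kR}$. Next, \eqref{kappa} with $y=0$ gives
\[
x\cdot b(x)\Le L_0|x|-\frac{\sigma^2}2\big(a|x|^2-(A+a)R^2\big),
\]
which implies \eqref{diss} with $\alpha=a\sigma^2/4$ and $\theta=L_0^2/(a\sigma^2)+\sigma^2(A+a)R^2/2$.
\end{proof}

\begin{remark}
Assumption \ref{A2} has a lower limit, as in \cite{Eberle,JLYZ}, whereas \cite{YZ} prints an upper limit. No generality is lost. Suppose that $\kappa(r_0)>0$ for a single $r_0$, and cut the segment from $y$ to $x$ into pieces of length $r_0$ and one shorter piece. This shows that \eqref{kappa} also holds for the function $\max\{\kappa(r),\kappa(r_0)-c/r\}$, where $c=r_0\kappa(r_0)+2L_0r_0/\sigma^2$. That function has a positive lower limit, and increasing $\kappa$ preserves \eqref{f}.
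\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:strong}]
We may assume $\tau\Le T$. Summing \eqref{RB} gives, for $t_n\Le T$,
\[
\|\tilde Y_n\|_*\Le\sqrt{M_2}+\sigma\sqrt{dT}+(L_0+L_1)T+L_0\tau\sum_{k<n}\|\tilde Y_k\|_*.
\]
By the discrete Gronwall inequality $\|\tilde Y_n\|_*\Le C_T$, and so $\Delta_n\Le C_T\sqrt\tau$. For the process $Z$ of Lemma \ref{lem:noise}, subtracting \eqref{IPS} from \eqref{pert} and using \eqref{LipB} yields
\[
\|Z_t-X_t\|_*\Le\int_0^t\big(L\|Z_s-X_s\|_*+C_T\sqrt\tau\big)\dd s,\qquad t\Le T.
\]
Gronwall's inequality and $\|Z_{t_n}-\tilde Y_n\|_*\Le\Delta_n$ complete the proof.
\end{proof}

\end{document}
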